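# Minimax Limits of Empirical Bayes on Kernel Density Values with a Common Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ker and Ergün (2004) estimate $Q$ possibly similar densities by shrinking, at each point, the $Q$ kernel estimates at that point. We find the minimax rate over all rules that use these inputs. We assume Hölder densities, a common nonrandom bandwidth $h$ with $h$ and $1/(nh)$ polynomially small in the sample size $n$, and $Q$ at most polynomial in $n$. The rate is a staircase in $Q$ and depends on the distance $\tau$ between the densities. One estimator, which needs the smoothness class but not $\tau$, attains it. For the Gaussian kernel, $h=n^{-1/5}$ and smoothness above two, a rule based on the kernel values can beat the rate $n^{-4/5}$ if and only if $Q\gg n^{4/5}$ and $\tau\ll n^{-3/5}$. If the bootstrap variances are also used, the conditions become $Q\to\infty$ and $\tau\ll n^{-2/5}$.

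**Keywords**: shrinkage estimator, minimax lower bound, smoothing bias, cumulants

## 1 Introduction

When several densities may resemble one another, it is natural to estimate each by a kernel method and then combine the fitted values. Ker and Ergün (2004) do so with a Gaussian hierarchical model at each support point, which requires no description of how the densities are related. The model describes the smoothed densities, however, so it leaves the smoothing bias untreated. They contrast this with the regression setting of Altman and Casella (1995), where an unbiased estimator is available. Averaging kernel estimates likewise reduces only the variance (see Banerjee et al., 2019). It is not clear whether a better hierarchical model could remove the bias, or whether the fitted values lack the necessary information.

This paper answers the question for a common bandwidth. Suppose that $Q$ densities have Hölder smoothness $s$ and lie within distance $\tau$ of one another near a point. Put $m=nh$ and $\bar\tau=\min(\tau,m^{-1/2})$. Under the conditions on the kernel and the polynomial bounds on $h$ and $Q$ given in Section 2, the minimax mean squared error over all functions of the $Q$ kernel values has the order of

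$$
\mathcal R=\min_{k\ge1}\left\{h^{2\min(\nu_k,s)}+\frac{m^{k-2}}{Q}+\bar\tau^2\max(1,m\bar\tau)^{2k-2}\right\}.\tag{1}
$$

Here $\nu_k$ depends only on the kernel, and equals $2k$ for the Gaussian and Epanechnikov kernels. For such kernels, adding the bootstrap variances to the inputs replaces $2k$ by $4k$. The index $k$ counts the cumulants of the kernel values, taken across units, that the rule uses.

The closest earlier work concerns sums observed in place of their summands. Linton and Whang (2002) and Meister (2007) estimate a density from group sums of fixed size by taking a root of the empirical transform. Buchmann and Grübel (2003) and van Es et al. (2007) treat Poisson sums, and a recent preprint (arXiv:2612.47709) recovers joint moments from cumulants of batch totals. We borrow this inversion. For a growing number of summands, Duval and Hoffmann (2011) quantify the information in a parametric compound Poisson model. Duval (2014) shows that consistent estimation can fail when the sums are fewer than the summands in each, because laws with matching low-order moments become indistinguishable. The first threshold in (1) is the counterpart of hers. To our knowledge, the full rate (1) is new, as is the lower bound for sums whose laws differ between units.

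The result has three features. First, the lower bound applies to every prior, hierarchical model or nonlinear rule built on these inputs, and it covers higher order kernels. Second, it shows how small differences between the densities can hide the bias even when $Q$ is a large power of $n$. Third, the rate is attained without knowledge of $\tau$. We first describe the estimator, then prove the bounds, and finally tabulate the rates.

## 2 The Estimator

Unit $i=1,\dots,Q$ supplies a random sample $X_{i1},\dots,X_{in}$ from $f_i$, and the samples are independent. Fix $s,L>0$ and let $\ell=\lceil s\rceil-1$. Write $\|g\|_s$ for the maximum of $\|g\|_\infty,\dots,\|g^{(\ell)}\|_\infty$ and the $(s-\ell)$-Hölder constant of $g^{(\ell)}$. Each $f_i$ belongs to the class $\mathcal F$ of densities on $\mathbb R$ with $\|f\|_s\le L$. For fixed $\eta\in(0,1/2)$ and $A>0$, we assume

$$
n^{-1+\eta}\le h\le n^{-\eta},\qquad 2\le Q\le n^A .
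$$

The kernel $K$ is a Borel function with $\int K=1$ and $|K(u)|\le Ce^{-c|u|}$. We assume that it is continuously differentiable, with nonzero derivative, on some interval. Call $K$ *bell-shaped* if it is also even, continuous, nonnegative and nonincreasing on $[0,\infty)$, and strictly decreasing there wherever it is positive.

Fix an integer $r\ge1$. **If $r>1$, we assume that $K$ is bell-shaped.** At the point $x$, unit $i$ reports

$$
S_i=\sum_{j=1}^n\Psi\Big(\frac{X_{ij}-x}{h}\Big),\qquad \Psi=(K,K^2,\dots,K^r).
$$

A *pointwise rule* is any measurable function of $S_1,\dots,S_Q$ that estimates $f_1(x),\dots,f_Q(x)$. The kernel estimate is $\hat f_i=S_{i1}/m$, and its exact bootstrap variance is $\hat\sigma_i^2=(S_{i2}-S_{i1}^2/n)/m^2$. With a common bandwidth, the Ker–Ergün estimator is therefore a pointwise rule. It has $r=1$ with the plug-in asymptotic variance and $r=2$ with the bootstrap variance.

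The densities are *$\tau$-similar at $x$* if

$$
\int|K(u)|\,|f_i(x+hu)-f_j(x+hu)|\,du\le\tau\quad\text{for all }i,j.
$$

We study

$$
R=\inf_{\tilde f}\ \sup\ \frac1Q\sum_{i=1}^QE\big(\tilde f_i-f_i(x)\big)^2,
$$

where the infimum is over pointwise rules and the supremum is over $\tau$-similar densities in $\mathcal F$. By translation we may take $x\in[-1,1]$.

Say that $W$ has order at least $\nu$ if $\int W=1$ and $\int u^lW(u)\,du=0$ for $1\le l<\nu$. Let $\nu_k\in[1,\infty]$ be the supremum of the orders available in the span of $K,\dots,K^{rk}$, and put $\nu_0=0$. Define

$$
b_k=h^{\min(\nu_k,s)},\qquad v_k=m^{k/2-1}Q^{-1/2}+\bar\tau\max(1,m\bar\tau)^{k-1}.
$$

Then $b_k$ is nonincreasing, $v_k$ is nondecreasing, and $v_{k_*}\ge1$ for $k_*=\lceil A/\eta\rceil+2$. Hence

$$
\mathcal R\asymp\min_{1\le k\le k_*}(b_k^2+v_k^2),
$$

and only indices $k\le k_*$ will occur.

To build the estimator, choose $W_k$ of order at least $\min(\nu_k,\lceil s\rceil)$ in the span of $K,\dots,K^{rk}$. This is a generalized jackknife kernel (Schucany and Sommers, 1977; Jones and Foster, 1993). In multi-index notation it can be written $W_k=\sum_{1\le|\alpha|\le k}w_{k,\alpha}\Psi^\alpha$. Taylor's theorem gives a known constant $C_0$ such that

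$$
\mu_{k,i}=\int W_k(u)f_i(x+hu)\,du\quad\text{satisfies}\quad|\mu_{k,i}-f_i(x)|\le C_0b_k.\tag{2}
$$

The first stage is a positive part Stein rule. Let $Z_i=m^{-1}\sum_jW_1((X_{ij}-x)/h)$, which is a linear function of $S_i$ and equals $\hat f_i$ when $r=1$. Let $\bar Z$ be the average of the $Z_i$, and put $\hat s^2=Q^{-1}\sum_i(Z_i-\bar Z)^2$ and $\sigma^2=Lm^{-1}\int W_1^2$. Set

$$
\tilde f_i^{(1)}=\bar Z+\hat\lambda(Z_i-\bar Z),\qquad\hat\lambda=(1-4\sigma^2/\hat s^2)_+ .
$$

The later stages use higher cumulants. With $\hat F(z)=Q^{-1}\sum_ie^{z\cdot S_i}$, define

$$
T_k=h^{-1}\sum_{1\le|\alpha|\le k}w_{k,\alpha}\,\partial^\alpha\big(\hat F^{1/n}\big)(0).
$$

For $k=2,\dots,k_*$, let $\tilde f_i^{(k)}$ be the point nearest to $T_k$ in the interval $\tilde f_i^{(k-1)}\pm C_0b_{k-1}$. The estimator is $\tilde f_i=\tilde f_i^{(k_*)}$. The successive clipping is in the spirit of Lepski (1990).

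For example, take the Gaussian kernel and $r=1$. We may choose $W_2=4\sqrt\pi K^2-K$, which gives

$$
T_2=4\sqrt\pi\,(m\hat s^2+h\bar Z^2)-\bar Z .
$$

So the mean and variance across units, both of which Ker and Ergün already compute, contain a bias correction.

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n,h,Q,\tau$, the point $x$ or the densities. A quantity is *negligible* if it is uniformly $O(n^{-B})$ for every $B$. We write $|z|$ for the maximum norm on $\mathbb C^r$, $\|\cdot\|$ for the total variation norm, and $H$ for the Hellinger distance, so that $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

We use Cauchy's estimates and the Schwarz lemma in the following form. A function that is analytic and bounded on $|z|\le t$ has Taylor coefficients $O(t^{-|\alpha|})$, and its Taylor remainder after degree $J$ is $O((|z|/t)^{J+1})$.

### 2.1 Finite-Sample Distribution of the Reports

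Let $\mathcal L_f$ be the law of a report from $f$. Its moment generating function is $M_f^n$, where

$$
M_f=1+h\Gamma_f,\qquad\Gamma_g(z)=\int\big(e^{z\cdot\Psi(u)}-1\big)g(x+hu)\,du .
$$

For $|z|\le1$ we have

$$
|\Gamma_g(z)|\le C|z|\int|K(u)g(x+hu)|\,du.\tag{3}
$$

Thus, for $f\in\mathcal F$, the function $n\log M_f$ is analytic and $O(m)$ on $|z|\le1$, and

$$
n\log M_f(z)=a_f\cdot z+\tfrac12z^\top\Sigma_fz+O(m|z|^3).\tag{4}
$$

The mean $a_f$ and covariance $\Sigma_f$ are $O(m)$.

Fix a normal density $f_*$ with $\|f_*\|_s\le L/2$, and let $2\kappa$ be its minimum on $[-4,4]$. Let $\mathcal G$ be the convex set of $f\in\mathcal F$ with $f\ge\kappa$ on $[-4,4]$. The powers of $K$ are linearly independent, so for $f\in\mathcal G$ and small $h$,

$$
\Sigma_f\succeq m\Big(\kappa\int_{|u|\le1/h}\Psi\Psi^\top-ChI\Big)\succeq cmI.
$$

The next two lemmas adapt the classical Edgeworth argument (Bhattacharya and Ranga Rao, 1976) to these triangular arrays. We split off a smooth component as in Bally and Caramellino (2016).

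Put $\xi_n=m^{-1/2}\log n$. Call a signed measure *regular* if it is the sum of a measure of negligible norm and a measure with a density $g$ for which $\int_{|y|>n^2}|g|$ and $\int_{|\xi|>\xi_n}|\hat g|^2$ are negligible. Differences of regular measures are regular.

**Lemma 1.** *All mixtures of the laws $\mathcal L_f$, $f\in\mathcal G$, are regular. Every regular $G$ satisfies*

$$
\|G\|\le Cn^r\sup_{|\xi|\le\xi_n}|\hat G(\xi)|+\text{negligible}.
$$

*Proof.* Let $I_0$ be a compact interval on which $K'$ is continuous and nonzero. The Jacobian of $(u_1,\dots,u_r)\mapsto\sum_a\Psi(u_a)$ is $r!\prod_aK'(u_a)$ times the Vandermonde determinant of the $K(u_a)$. It is nonzero at distinct points of $I_0$. By the inverse function theorem, the image of the uniform law on $I_0^r$ dominates a constant multiple of the uniform law on some cube.

For $f\in\mathcal G$, the variable $(X-x)/h$ can be generated as a uniform draw from $I_0$ with probability $\kappa h|I_0|$, and from a residual law otherwise. Arrange the uniform draws in groups of $r$, and split the law of each group sum in the same way. This writes the report as $V_1+\dots+V_N+S'$. Given $N$, the $V_j$ are independent, uniform on the cube, and independent of $S'$. Chernoff's bound gives $P(N<cm)\le Ce^{-cm}$.

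The characteristic function of $V_1$ has modulus at most $(1+|\xi|^2)^{-c}$. So the part of $\mathcal L_f$ on which $N\ge cm$ has a transform bounded by $(1+|\xi|^2)^{-c'm}$. The square of this bound has integral at most $Ce^{-c\log^2n}$ over $|\xi|>\xi_n$. The report is also bounded by $Cn$. All these bounds are preserved by mixing, which proves the first claim.

For the second claim, the Cauchy–Schwarz inequality gives $\|g\|_1\le Cn^r\|g\|_2+\text{negligible}$. Now apply Plancherel's identity, noting that $\xi_n\le1$ and that $\hat g-\hat G$ is negligible. $\square$

**Lemma 2.** *Let $f,f'\in\mathcal G$, $k\ge0$ and $0\le\varepsilon\le1$. Suppose that $\sup_{|z|\le t}|\Gamma_{f'-f}(z)|\le\varepsilon t^{k+1}$ for $1/n\le t\le1$. Then, for every $B$,*

$$
H(\mathcal L_f,\mathcal L_{f'})\le C_B\big(\varepsilon m^{(1-k)/2}+n^{-B}\big).
$$

*Proof.* Cut the segment from $f$ to $f'$ into $n$ equal pieces. By the triangle inequality, and because $B$ is arbitrary, it suffices to treat $\varepsilon\le1/n$. Then $\gamma=\varepsilon m^{(1-k)/2}\le m^{-1/2}$.

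Standardize both reports by $y\mapsto\Sigma_f^{-1/2}(y-a_f)$. Their moment generating functions become $e^{w\cdot w/2}U(w)$ and $e^{w\cdot w/2}U(w)V(w)$, where $V(w)=(M_{f'}/M_f)^n(\Sigma_f^{-1/2}w)$. By (4) and the hypothesis, for $|w|\le t$ and $1\le t\le c\sqrt m$,

$$
|\log U(w)|\le Cm^{-1/2}t^3,\qquad|\log V(w)|\le C\gamma t^{k+1}.
$$

In particular, $U$ and $UV$ are bounded on $|w|\le t_0=m^{1/(2k+6)}$.

Replace $U$ and $UV$ by their Taylor polynomials of degree $J$, and invert the transforms. We obtain signed densities

$$
g=\phi\,(1+p_1),\qquad g'=\phi\,(1+p_1+p_2),
$$

where $\phi$ is the standard normal density and $p_1,p_2$ are polynomials of degree at most $J$. Cauchy's estimates with $t=1$ show that their coefficients are $O(m^{-1/2})$ and $O(\gamma)$, respectively.

In the original coordinates these signed densities are regular, since $\Sigma_f\asymp mI$. On $|\xi|\le\xi_n$ their transforms differ from those of the two reports by $O((\log n/t_0)^{J+1})$. Choose $J$ large. By Lemma 1, $g$ and $g'$ are within $Cn^{-2B}$ of the standardized laws in total variation. Their positive parts are therefore within $Cn^{-B}$ of those laws in Hellinger distance.

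On $|y|\le\log n$ we have $g\ge\phi/2$, so $(\sqrt{g_+}-\sqrt{g'_+})^2\le2\phi p_2^2$. Elsewhere the left side is at most $\phi|p_2|$, whose integral over that region is negligible. Thus $H^2(g_+,g'_+)\le C\gamma^2+\text{negligible}$, and the triangle inequality completes the proof. $\square$

### 2.2 Bias Reduction by Powers of the Kernel

The kernels $W_k$ remove part of the bias. The next lemma supplies perturbations showing that the first $k$ moments cannot remove more.

**Lemma 3.** *If $K$ is bell-shaped, then $\nu_k=2rk$. Under the standing assumptions, there is for each $k\ge0$ a function $P_0$ with*

$$
P_0(0)=1,\qquad\int P_0K^j=0\quad(1\le j\le rk).
$$

*For $k\ge1$ there are also $P_1,\dots,P_r$ with $\int P_aK^j=\delta_{aj}$ for $1\le a,j\le r$. These functions can be taken to be polynomials of degree at most $\nu_k$ if $\nu_k<s$, and smooth with compact support otherwise. When $r=1$, we may always take $P_1=1$ instead.*

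*Proof.* Let $K$ be bell-shaped, and let $W$ be a nonzero combination of $K,\dots,K^j$. Then $W$ is $K$ times a polynomial in $K$ of degree less than $j$. So it changes sign on $(0,\infty)$ at no more than $j-1$ points $u_a$. For $l\ge0$, the function $W(u)u^{2l}\prod_a(u^2-u_a^2)$ has constant sign and nonzero integral. Hence the moments of $W$ of orders $2l,2l+2,\dots,2l+2j-2$ cannot all vanish.

Taking $l=0$ shows that the matrix $(\int u^{2b}K^a)$, with $0\le b<j$ and $1\le a\le j$, is invertible. Odd moments vanish, so order $2j$ is attained. Taking $l=1$ shows that order $2j+1$ is not. The same matrix with $j=r$ gives polynomials $P_1,\dots,P_r$ of degree at most $2r-2$. For $r=1$ and any $K$, the choice $P_1=1$ works.

Suppose that $\nu_k<s$. The vectors $(\int u^lW)_{0\le l\le\nu_k}$, for $W$ in the span of $K,\dots,K^{rk}$, form a subspace that does not contain $(1,0,\dots,0)$. Some linear functional vanishes on this subspace and equals one at that vector. Take its coefficients as those of $P_0$.

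Suppose that $\nu_k\ge s$. The functionals $P\mapsto P(0)$ and $P\mapsto\int PK^j$, $1\le j\le rk$, are linearly independent on $C_c^\infty$. Their values can therefore be prescribed freely. $\square$

To turn these functions into perturbations of a density, fix a smooth $\chi$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Fix also a smooth density $\chi_1$ supported in $[3,4]$. Put

$$
[g]=g\chi-\chi_1\int g\chi,\qquad D_a=\big[P_a((\cdot-x)/h)\big].
$$

Each $D_a$ has integral zero and is supported in $[-4,4]$. Moreover, $D_a(x+hu)=P_a(u)$ for $|u|\le1/h$. Direct differentiation and the exponential decay of $K$ give

$$
\|D_a\|_s\le C/b_k,\qquad\int|K(u)D_a(x+hu)|\,du\le C.\tag{5}
$$

For $|z|\le1$, the function $\Gamma_{D_a}(z)$ differs from $\int(e^{z\cdot\Psi}-1)P_a$ by $O(|z|e^{-c/h})$. Expanding the exponential, we obtain

$$
\sup_{|z|\le t}|\Gamma_{D_0}(z)|\le Ct^{k+1}\quad(1/n\le t\le1),\qquad\partial_j\Gamma_{D_a}(0)=\delta_{aj}+o(1)\quad(a\ge1).\tag{6}
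$$

By (5), adding to $f_*$ a combination of the $D_a$ with coefficients at most $cb_k$ in absolute value gives a density in $\mathcal G$.

## 3 Minimax Properties

We first bound the error of each stage of the estimator.

**Lemma 4.** *For $\tau$-similar densities in $\mathcal F$,*

$$
Q^{-1}\sum_iE(\tilde f_i^{(1)}-\mu_{1,i})^2\le Cv_1^2.
$$

*If $\tau\le m^{-1/2}$, then also $E(T_k-\mu_{k,i})^2\le Cv_k^2$ for all $i$ and $2\le k\le k_*$.*

*Proof.* The errors $e_i=Z_i-\mu_{1,i}$ are independent and centered, with $Ee_i^2\le\sigma^2$ and $Ee_i^4\le C\sigma^4$. Also $|\mu_{1,i}-\mu_{1,j}|\le C_1\tau$. Since

$$
Q^{-1}\sum_i(\tilde f_i^{(1)}-Z_i)^2=(1-\hat\lambda)^2\hat s^2\le4\sigma^2,
$$

the first risk is always $O(1/m)$. This suffices if $C_1\tau>\sigma$.

Otherwise let $Y=Q^{-1}\sum_ie_i^2$. Then $\hat s^2\le2\sigma^2+2Y$ and $EY\le\sigma^2$, so

$$
\hat\lambda^2\hat s^2\le\frac{(\hat s^2-4\sigma^2)_+^2}{4\sigma^2}\le\frac{(Y-EY)^2}{\sigma^2}.
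$$

The right side has expectation at most $C\sigma^2/Q$. Together with $E(\bar Z-\mu_{1,i})^2\le\sigma^2/Q+C_1^2\tau^2$, this proves the first claim.

For the second claim, fix $i$ and write $M_j=M_{f_j}$ and $\hat F=M_i^n(1+E_1+E_2)$, where

$$
E_1(z)=\frac1Q\sum_j\frac{e^{z\cdot S_j}-M_j(z)^n}{M_i(z)^n},\qquad E_2(z)=\frac1Q\sum_j\Big(\frac{M_j(z)}{M_i(z)}\Big)^n-1 .
$$

Both functions vanish at zero.

Let $|z|\le m^{-1/2}$ and fix $p\ge2$. By (4) and the bound $|a_{f_j}-a_{f_i}|\le Cm\tau\le C\sqrt m$, the summands of $E_1(z)$ are bounded in $L^p$. They are independent and centered. The Marcinkiewicz–Zygmund inequality therefore gives $\|E_1(z)\|_{L^p}\le CQ^{-1/2}$.

By (3), $|n\log(M_j/M_i)|\le Cm\tau|z|$ on $|z|\le1$. Hence $|E_2|\le Cm\tau/\max(1,m\tau)$ on $|z|\le1/\max(1,m\tau)$.

Cauchy's formula and Minkowski's inequality now show that each coefficient of degree $d$ in $E_1+E_2$ has $L^p$ norm at most $Cy_d$, where

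$$
y_d=m^{d/2}Q^{-1/2}+m\tau\max(1,m\tau)^{d-1}=mv_d .
$$

Because $m\tau\le\sqrt m$, we have $y_dy_{d'}\le Cy_{d+d'}$. As formal power series,

$$
\hat F^{1/n}-M_i=M_i\sum_{l\ge1}\binom{1/n}{l}(E_1+E_2)^l .
$$

The coefficients of $M_i$ are bounded, and $|\binom{1/n}{l}|\le1/n$. By Hölder's inequality, each coefficient of degree at most $k$ on the left has $L^2$ norm at most $Cy_k/n=Chv_k$. The claim follows because $\mu_{k,i}=h^{-1}\sum_\alpha w_{k,\alpha}\partial^\alpha M_i(0)$. $\square$

The next lemma shows that variation between units can imitate a common change in the densities. It uses moment matching in the manner of Lepski et al. (1999). Here the matching must cancel a change in the sampling law to arbitrarily high order.

Let $k\ge1$ and $1/m\le\delta\le b_k$. For constants $c_0,c_1\in(0,1]$ and $\theta\in[-1,1]^r$, put

$$
\rho=(m\delta)^{1/(k+1)},\qquad\varepsilon=c_1\delta,\qquad\psi_\theta=c_0\frac\rho m\sum_{a=1}^r\theta_aD_a .
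$$

Let $\Lambda$ be the uniform probability on $[-1,1]^r$, and write $\mathcal L_{f,w}=\int\mathcal L_{f+\psi_\theta}\,w(\theta)\,d\Lambda$.

**Lemma 5.** *Suppose that $f+\psi_\theta$ and $f+\varepsilon D_0+\psi_\theta$ lie in $\mathcal G$ for all $\theta$. For every $B$ there are an integer $J$ and a linear map $\mathcal E_f$ on the polynomials of degree at most $J$ such that*

$$
\int\mathcal E_fw\,d\Lambda=0,\qquad\|\mathcal E_fw\|_\infty\le Cc_1\|w\|_\infty .
$$

*The constants $J$ and $C$ do not depend on $c_1$ or $f$. If $c_1$ is small, and $w$ is such a polynomial with $\int w\,d\Lambda=1$ and $1/2\le w\le3/2$, then $w+\mathcal E_fw$ is a probability density and*

$$
\|\mathcal L_{f+\varepsilon D_0,\,w}-\mathcal L_{f,\,w+\mathcal E_fw}\|\le Cn^{-B}.
$$

*Proof.* For $t\in\{0,1\}$ and $|\zeta|\le1$, define

$$
G_{t,\theta}(\zeta)=\left(\frac{M_{f+t\varepsilon D_0+\psi_\theta}(\zeta/\rho)}{M_f(\zeta/\rho)}\right)^n=\left(1+\frac{\theta\cdot\beta(\zeta)+t\,\beta_0(\zeta)}{n}\right)^n,
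$$

where $\beta=(\beta_1,\dots,\beta_r)$ and

$$
\beta_a(\zeta)=c_0\rho\,\frac{\Gamma_{D_a}(\zeta/\rho)}{M_f(\zeta/\rho)},\qquad\beta_0(\zeta)=m\varepsilon\,\frac{\Gamma_{D_0}(\zeta/\rho)}{M_f(\zeta/\rho)}.
$$

These functions vanish at zero. By (3), (5) and (6),

$$
|\beta|\le C,\qquad\beta'(0)=c_0I+o(1),\qquad|\beta_0|\le Cm\varepsilon\rho^{-k-1}=Cc_1.
$$

Hence $|G_{t,\theta}|\le C$ and $|G_{1,\theta}-G_{0,\theta}|\le Cc_1$.

Let $p_\alpha(\theta)$ be the coefficient of $\zeta^\alpha$ in $G_{0,\theta}$. By the binomial theorem, $p_\alpha$ is a polynomial of degree at most $|\alpha|$ with bounded coefficients. Its homogeneous part of degree $|\alpha|$ is $c_0^{|\alpha|}\theta^\alpha/\alpha!+o(1)$. So the $p_\alpha$ with $|\alpha|\le J$ form a basis of the polynomials of degree at most $J$. The matrix relating them to the monomials is block triangular and has a uniformly bounded inverse.

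Let $q_\alpha(\theta)$ be the coefficient of $\zeta^\alpha$ in $G_{1,\theta}-G_{0,\theta}$, so that $|q_\alpha|\le Cc_1$. Define $\mathcal E_fw$ as the unique polynomial of degree at most $J$ with

$$
\int p_\alpha\,\mathcal E_fw\,d\Lambda=\int q_\alpha w\,d\Lambda\qquad(|\alpha|\le J).
$$

The norm bound follows. The equation for $\alpha=0$ gives mean zero, since $p_0=1$ and $q_0=0$. For small $c_1$, the function $w+\mathcal E_fw$ is therefore a probability density.

By construction,

$$
\Delta(\zeta)=\int G_{1,\theta}(\zeta)\,w\,d\Lambda-\int G_{0,\theta}(\zeta)\,(w+\mathcal E_fw)\,d\Lambda
$$

is bounded on $|\zeta|\le1$ and has no Taylor terms of degree at most $J$. Thus $|\Delta(\zeta)|\le C|\zeta|^{J+1}$. The characteristic functions of the two mixtures differ by $M_f(\mathrm i\xi)^n\Delta(\mathrm i\rho\xi)$, and $|M_f(\mathrm i\xi)|\le1$. Since $\rho\le(m\delta)^{1/2}$,

$$
\rho\xi_n\le b_k^{1/2}\log n\le n^{-c}.
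$$

Lemma 1 bounds the total variation norm by $Cn^{r-c(J+1)}+\text{negligible}$. Take $J$ large. $\square$

These lemmas give the main result.

**Theorem 1.** *Under the assumptions of Section 2, there are constants $c,C,n_0$, depending only on $K,r,s,L,\eta,A$, such that*

$$
c\,\mathcal R\le R\le C\,\mathcal R\qquad\text{for all }n\ge n_0\text{ and }\tau\ge0,
$$

*with $\mathcal R$ given by (1). The estimator of Section 2, which does not depend on $\tau$, attains the upper bound.*

*Proof.* **Upper bound.** Put $e_{1,i}=\tilde f_i^{(1)}-\mu_{1,i}$, and $e_{k,i}=T_k-\mu_{k,i}$ for $k\ge2$. If $T'$ is the projection of $T$ on an interval $I$, then $|T'-y|\le\max\{|T-y|,\operatorname{dist}(y,I)\}$ for every $y$. With (2), induction on $k$ gives

$$
|\tilde f_i^{(k)}-f_i(x)|\le C_0b_k+\max_{j\le k}|e_{j,i}| .
$$

The stages after the $k$th move the estimate by at most $k_*C_0b_k$.

If $\tau\le m^{-1/2}$, Lemma 4 bounds the risk by $C(b_k^2+v_k^2)$ for every $k\le k_*$. If $\tau>m^{-1/2}$, it does so for $k=1$. This is enough, because then $v_k\ge1$ for all $k\ge2$.

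**Lower bound.** We use Le Cam's inequality (Tsybakov, 2009, Chapter 2). Suppose that two priors place a target in sets at distance $d$, and that the resulting laws of the data differ by at most one in total variation norm. Then the two Bayes risks of any estimator sum to at least $d^2/8$. For product measures we use

$$
\|P^{\otimes Q}-P'^{\otimes Q}\|\le\min\{Q\|P-P'\|,\ 2\sqrt Q\,H(P,P')\}.
$$

*Step 1: identical densities.* Let $k\ge0$ and $\varepsilon=c\min(b_k,m^{(k-1)/2}Q^{-1/2})$. Compare the case where all densities equal $f_*$ with the case where all equal $f_*+\varepsilon D_0$. For small $c$, both densities are in $\mathcal G$. By (6) and Lemma 2 with $B=A$, the two laws of the data differ by at most one in norm. The targets differ by $\varepsilon$, so

$$
R\ge c\min\big(b_k^2,\ m^{k-1}/Q\big).\tag{7}
$$

*Step 2: independent differences.* Let each $f_i$ independently equal $f_*$ or $f_*+c\bar\tau[1]$ with equal probabilities. For small $c$ the densities are $\tau$-similar and in $\mathcal G$. The other reports are independent of $(f_i,S_i)$. Lemma 2 with $k=0$ shows that the two possible laws of $S_i$ are at Hellinger distance at most $1/2$. Therefore

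$$
R\ge c\bar\tau^2.\tag{8}
$$

*Step 3: differences that hide the bias.* Let $k\ge1$ and $\delta=\min\{b_k,\bar\tau\max(1,m\bar\tau)^k\}$. We claim that

$$
R\ge c\delta^2.\tag{9}
$$

If $\delta\le C_2\bar\tau$, for a constant $C_2\ge1$ chosen below, this follows from (8). Otherwise $m\bar\tau>1$ and $1<m\delta\le(m\bar\tau)^{k+1}$. In the notation of Lemma 5,

$$
\rho/m\le\bar\tau\le\delta\le b_k .
$$

By (5), we can fix $c_0$ so small that, for all small $c_1$ and $t\in\{0,1\}$, the densities $f_*+t\varepsilon D_0+\psi_\theta$ lie in $\mathcal G$ and are $\tau$-similar as $\theta$ varies. Apply Lemma 5 with $B=A+1$ and $w=1$, and fix $c_1$ small enough for it.

Under one prior, let $f_i=f_*+\varepsilon D_0+\psi_{\theta_i}$, with the $\theta_i$ drawn independently from $w\,d\Lambda$. Under the other, let $f_i=f_*+\psi_{\theta_i}$, with the $\theta_i$ drawn independently from $(w+\mathcal E_{f_*}w)\,d\Lambda$. The two laws of the data differ by $O(1/n)$. For large $C_2$ we have $|\psi_\theta(x)|\le C\bar\tau\le\varepsilon/4$. The targets are then separated by $\varepsilon/2$, which proves (9).

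*Conclusion.* Inequality (7) with $k=0$, together with (8), gives $R\ge cv_1^2$. Inequalities (7) and (9) give $R\ge c\min(b_k,v_{k+1})^2$ for $1\le k<k_*$. Let $k\le k_*$ be the first positive index with $v_k\ge b_k$. The minimum of $b_j^2+v_j^2$ over $j$ is at most $2v_1^2$ if $k=1$, and at most $2\min(b_{k-1},v_k)^2$ otherwise. In both cases $R\ge c\mathcal R$. $\square$

Each term in (1) has a direct meaning. The first is the squared bias left after using $k$ cumulants. The second is the cost of estimating the $k$th cumulant from $Q$ nearly Gaussian values. The third is the distortion of the cumulants caused by differences between the units.

Ker and Ergün compare estimators by integrated error, and the pairs used above depend on $x$. The next result shows that the difficulty can occur at many points at once.

**Theorem 2.** *Suppose in addition that $r=1$ or $\tau=0$. Replace $\tau$-similarity by $\max_{i,j}\|f_i-f_j\|_\infty\le\tau$, and the loss by $Q^{-1}\sum_i\int_{-1}^1(\tilde f_i-f_i)^2$. Then the minimax risk over rules that are pointwise at each $x$ is again of order $\mathcal R$.*

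*Proof.* The densities are $\|K\|_1\tau$-similar at every $x$, and multiplying $\tau$ by a constant does not change the order of $\mathcal R$. This gives the upper bound.

For the lower bound, Steps 2 and 3 are not needed when $\tau=0$. When $r=1$ we take $P_1=1$. Then the prior of Step 2 and the functions $\psi_\theta$ do not depend on $x$, and they respect the uniform similarity condition. It remains to make the priors of Steps 1 and 3 independent of $x$.

Replace $f_*$ by $f_a=f_*+\sum_la_lB_l$, with the $a_l$ independent and uniform on $[-1,1]$. The functions $B_l$ are chosen as follows, with $c_3$ small.

- If $\nu_k<s$, use $c_3[y^l]$ for $0\le l\le\nu_k$.
- If $\nu_k\ge s$, choose $\varphi_0,\dots,\varphi_{rk}\in C_c^\infty$ dual to the functionals $P\mapsto P(0)$ and $P\mapsto\int PK^j$. Use $c_3h^s[\varphi_j((\cdot-y_l)/h)]$, where the $y_l$ form a grid in $[-1,1]$ with spacing $Ch$. Take $C$ large enough that bumps at different grid points have disjoint supports.

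In both cases $\|f_a-f_*\|_s\le Cc_3$, so all the densities used remain in $\mathcal G$.

In the first case, for every $x\in[-1,1]$, the function $\varepsilon D_0$ is a combination of the $B_l$ with coefficients $O(\varepsilon/(c_3b_k))$. In the second case, let $x=y_l+hu_0$ with $|u_0|\le c$. The functionals applied to the $\varphi_j(\cdot+u_0)$ form a matrix close to the identity. A bounded combination of these functions is therefore a valid $P_0$, with uniform constants in (5) and (6), and the same conclusion holds.

Now take the constant in $\varepsilon$ small. For all $x$ in a set of measure at least $c$, we have $f_a+\varepsilon D_0=f_{a+d_x}$, where $|d_x|\le1$ and $d_x$ has a bounded number of nonzero coordinates. The event that $a+d_x$ also lies in the cube has probability at least $c$.

In Step 1, let all densities equal $f_a$. Lemma 2 holds uniformly over $\mathcal G$, so Le Cam's inequality applies to each pair $(a,a+d_x)$ in the cube. Averaging over these pairs gives Bayes risk at least $c\varepsilon^2$ at $x$.

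In Step 3, also draw $w=1+\omega$, with $\omega$ uniform among the mean-zero polynomials of degree at most $J$ with $\|\omega\|_\infty\le1/2$. Given $(a,w)$, let $f_i=f_a+\psi_{\theta_i}$, with the $\theta_i$ drawn independently from $w\,d\Lambda$. Consider the maps

$$
(a,w)\mapsto(a+d_x,\,w),\qquad(a,w)\mapsto(a,\,w+\mathcal E_{f_a}w)
$$

on the set where $a+d_x$ lies in the cube and $\|\omega\|_\infty\le1/4$. This set has prior probability at least $c$. For small $c_1$, both maps are injective, take values in the support of the prior, and change volume by a factor in $[1/2,2]$. Lemma 5 and Le Cam's inequality apply to each pair of images. A change of variables again gives Bayes risk at least $c\varepsilon^2$ at $x$.

None of these priors depends on $x$. Integrating over $x$ proves (7)–(9) for the integrated risk, and the conclusion follows as in Theorem 1. $\square$

## 4 Rates in Special Cases

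We now evaluate (1) for a bell-shaped kernel at the usual bandwidth $h=n^{-1/5}$. Then $m=n^{4/5}$ and $b_k^2=m^{-\min(rk,s/2)}$. The standard kernel estimator has risk of order $m^{-1}=n^{-4/5}$ when $s\ge2$.

Let $s>2$. With kernel values alone, $b_1^2=m^{-1}$ and $b_2^2=o(m^{-1})$, so the rate improves exactly when $v_2^2=o(m^{-1})$. With bootstrap variances as well, it improves exactly when $v_1^2=o(m^{-1})$. Thus, for $Q\le n^A$,

$$
\begin{aligned}
r=1:&\quad R=o(n^{-4/5})\iff Q/n^{4/5}\to\infty\ \text{ and }\ \tau n^{3/5}\to0,\\
r=2:&\quad R=o(n^{-4/5})\iff Q\to\infty\ \text{ and }\ \tau n^{2/5}\to0 .
\end{aligned}
$$

Tables 1 and 2 give all the regimes in $Q$ for identical densities, and in $\tau$ for many units, when $s=8$. The entries follow from Theorem 1 and are not simulation results.

**Table 1: Order of $R$ for identical densities**

| Range of $Q$ | Values only ($r=1$) | Values and variances ($r=2$) |
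|---|---|---|
| $2$ to $m$ | $m^{-1}$ | $(mQ)^{-1}$ |
| $m$ to $m^2$ | $Q^{-1}$ | $m^{-2}$ |
| $m^2$ to $m^3$ | $m^{-2}$ | $Q^{-1}$ |
| $m^3$ to $m^4$ | $m/Q$ | $Q^{-1}$ |
| $m^4$ to $m^5$ | $m^{-3}$ | $m^{-4}$ |
| $m^5$ to $m^6$ | $m^2/Q$ | $m^{-4}$ |
| $m^6$ to $n^A$ | $m^{-4}$ | $m^{-4}$ |

**Table 2: Order of $R$ for $m^6\le Q\le n^A$**

| Range of $\tau$ | Values only ($r=1$) | Values and variances ($r=2$) |
|---|---|---|
| above $m^{-1/2}$ | $m^{-1}$ | $m^{-1}$ |
| $m^{-3/4}$ to $m^{-1/2}$ | $m^{-1}$ | $\tau^2$ |
| $m^{-1}$ to $m^{-3/4}$ | $m^2\tau^4$ | $\tau^2$ |
| $m^{-2}$ to $m^{-1}$ | $\tau^2$ | $\tau^2$ |
| below $m^{-2}$ | $m^{-4}$ | $m^{-4}$ |

The first row of Table 1 is the relevant one when the number of units is modest. Even for identical densities, no treatment of the kernel values improves the rate of a single kernel estimate until $Q$ exceeds $n^{4/5}$ in order. The later rows show that the bias can nevertheless be learned from the values. The stages $k\ge3$ use skewness and higher cumulants, which a Gaussian hierarchical model discards.

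Table 2 shows that this learning is fragile. Differences of order $n^{-3/5}$ are far below the standard error $n^{-2/5}$ of one kernel estimate. Yet they remove all gain in rate from the values, for any polynomial number of units. The bootstrap variances help because they amount to a second kernel estimate, with kernel proportional to $K^2$.

Changing the common bandwidth does not remove the limitation. For $r=1$, $\tau=0$, $s\ge2$ and any $h$ in the permitted range, (1) gives

$$
R\ge c\min\{h^4+(nhQ)^{-1},\ Q^{-1}\}\ge c\min\{(nQ)^{-4/5},\ Q^{-1}\}.
$$

When $Q\le n^4$, the right side is of order $(nQ)^{-4/5}$, however smooth the density is. A higher order kernel applied to the pooled observations attains $(nQ)^{-2s/(2s+1)}$.

## 5 Conclusions

We have determined, up to constants, how far pointwise empirical Bayes on kernel density values can be improved. The smoothing bias is recoverable from cumulants across units. Each additional cumulant multiplies the estimation variance by $nh$, and the higher cumulants are easily obscured by differences between the densities. A Stein rule followed by clipped cumulant corrections attains the minimax rate without knowing the degree of similarity.

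The results require a common nonrandom bandwidth in the stated range and at most polynomially many units, and the estimator uses $s$ and $L$. The lower bounds do not cover rules that combine different support points or use unit-specific bandwidths, such as the bandwidths in the simulations of Ker and Ergün. The integrated error result is proved for kernel values alone or for identical densities. Exact constants and the case of superpolynomial $Q$ remain open.

## References

[1] Altman, N.S. and G. Casella (1995), Nonparametric empirical Bayes growth curve analysis, *J. Amer. Statist. Assoc.* 90, 508–515.

[2] Bally, V. and L. Caramellino (2016), Asymptotic development for the CLT in total variation distance, *Bernoulli* 22, 2442–2485.

[3] Banerjee, M., C. Durot and B. Sen (2019), Divide and conquer in nonstandard problems and the super-efficiency phenomenon, *Ann. Statist.* 47, 720–757.

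[4] Bhattacharya, R.N. and R. Ranga Rao (1976), *Normal Approximation and Asymptotic Expansions* (Wiley, New York).

[5] Buchmann, B. and R. Grübel (2003), Decompounding: an estimation problem for Poisson random sums, *Ann. Statist.* 31, 1054–1074.

[6] Causal discovery from batched marginal tables: information loss, sharp thresholds and finite-sample recovery, preprint, arXiv:2612.47709.

[7] Duval, C. (2014), When is it no longer possible to estimate a compound Poisson process?, *Electron. J. Statist.* 8, 274–301.

[8] Duval, C. and M. Hoffmann (2011), Statistical inference across time scales, *Electron. J. Statist.* 5, 2004–2030.

[9] Jones, M.C. and P.J. Foster (1993), Generalized jackknifing and higher order kernels, *J. Nonparametric Statist.* 3, 81–94.

[10] Ker, A.P. and A.T. Ergün (2004), Empirical Bayes nonparametric kernel density estimation, Cardon Research Paper 2004-05, University of Arizona.

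[11] Lepski, O.V. (1990), On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35, 454–466.

[12] Lepski, O., A. Nemirovski and V. Spokoiny (1999), On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* 113, 221–253.

[13] Linton, O. and Y.-J. Whang (2002), Nonparametric estimation with aggregated data, *Econometric Theory* 18, 420–468.

[14] Meister, A. (2007), Optimal convergence rates for density estimation from grouped data, *Statist. Probab. Lett.* 77, 1091–1097.

[15] Schucany, W.R. and J.P. Sommers (1977), Improvement of kernel type density estimators, *J. Amer. Statist. Assoc.* 72, 420–423.

[16] Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation* (Springer, New York).

[17] van Es, B., S. Gugushvili and P. Spreij (2007), A kernel type nonparametric density estimator for decompounding, *Bernoulli* 13, 672–694.
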